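# $W^{2,p}$ estimates for variational problems with a convexity constraint

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $u$ minimize $\int_\Omega\frac12|\nabla u|^2+fu$ among the *convex* functions of $H^1_0(\Omega)$, where $\Omega\subset\mathbb R^d$ is bounded and convex and $f\in L^2(\Omega)$. We prove the Calderón–Zygmund inequality $\|D^2u\|_{L^p}\le C\|f_+\|_{L^p}$ in three cases: for $1\le p<2$ on every such domain; for all finite $p$ if $\partial\Omega$ is $C^2$ with positive curvatures; and for $p=\infty$ if moreover $\partial\Omega$ is $C^{2,\alpha}$. On polytopes it fails for $p\ge2$. The proof rests on a weighted version with the sharp constant $1$. We also obtain interior $W^{2,p}$ regularity under natural boundary conditions, for uniformly elliptic quadratic functionals with bounded $W^{1,p}$ coefficients and $L^p$ data. The convex envelope, which solves the same problem on an interval, satisfies no such estimate for finite $p$ and $d\ge2$.

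*Mathematics Subject Classification (2020):* 49N60, 35B65, 52A41

## 1 Introduction

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is open, bounded and convex, $\mathcal C$ is the cone of convex functions on $\Omega$, and $f\in L^2(\Omega)$. Our model problem is

$$\min_{u\in\mathcal C\cap H^1_0(\Omega)}J_f(u),\qquad J_f(u)=\int_\Omega\Big[\frac12|\nabla u|^2+fu\Big]dx. \tag{1}$$

Its solution is the $H_0^1$ projection of $u_0=\Delta^{-1}f$ onto $\mathcal C$. A second example is the monopolist's problem of Rochet and Choné [13], with quadratic cost and a density $\varrho$ of consumers:

$$\min\Big\{\int_\Omega\Big[\frac12|\nabla u|^2-x\cdot\nabla u+u\Big]\varrho\,dx\ :\ u\in\mathcal C\cap H^1(\Omega),\ u\ge0\Big\}. \tag{2}$$

Carlier, Lachand-Robert and Maury [7] gave a convergent finite element method for (1), and compared its solution with the convex envelope $u_0^{**}$. On an interval the two coincide, so that $0\le u''\le f_+$. In higher dimension they differ in general [7, Sect. 4]. One may then ask whether either operation still preserves the Sobolev regularity of $u_0$.

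We show that the projection does and the envelope does not.

- Whatever the boundary conditions, minimizers of $J_f$ in $\mathcal C$ satisfy $\|\eta\,\Delta u\|_{L^p}\le\|\eta f_+\|_{L^p}$ for $1\le p\le\infty$. Here $\eta$ is any of a class of weights vanishing on $\partial\Omega$ (Theorem 1).
- The solution of (2) is in $W^{2,p}_{\rm loc}(\Omega)$ if $\varrho\in W^{1,p}(\Omega)$ lies between two positive constants (Theorem 2).
- The solution of (1) satisfies $\|D^2u\|_{L^p(\Omega)}\le C\|f_+\|_{L^p(\Omega)}$ for $1\le p<2$. This extends to finite $p$ on $C^2$ domains with positive curvatures, and to $p=\infty$ if they are also $C^{2,\alpha}$ (Theorem 3).
- For every finite $p$, the convex envelope of a $W^{2,p}$ function may fail to be in $W^{2,1}_{\rm loc}$ (Theorem 4).

Our estimates up to the boundary concern the homogeneous Dirichlet condition only.

### 1.1 Notations

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\delta(x):=\operatorname{dist}(x,\partial\Omega)$, and we agree that $0\cdot\infty=0$. A function $u\in\mathcal C$ is extended to $\overline\Omega$ by lower semicontinuity. Its Hessian is a measure with $0\le D^2u\le(\Delta u)I$, so it is enough to estimate $\Delta u$. For $x\in\Omega$ let

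$$\Lambda(x):=\limsup_{r\to0}\frac{2d}{r^2|\partial B_r|}\int_{\partial B_r}\big(u(x+\xi)-u(x)\big)\,dS(\xi)
=\limsup_{r\to0}\frac2{r^2}\int_0^r\frac{\Delta u(B_s(x))}{|B_s|}\,s\,ds,$$

and let $\Lambda:=+\infty$ on $\partial\Omega$. By differentiation of measures, $\Delta u=\Lambda\,dx+\Delta^su$, and the singular part $\Delta^su$ is concentrated on $\{\Lambda=\infty\}$.

If an affine function $\ell$ supports $u$ at $x\in\Omega$, we call $\{u=\ell\}\subset\overline\Omega$ a *contact set*. A *flat decomposition* of $x$ is a convex combination

$$x=\sum_{i=0}^d\lambda_ix_i,\quad x_i\in\overline\Omega,\qquad\text{with}\quad u(x)=\sum_{i=0}^d\lambda_iu(x_i).$$

The points with $\lambda_i>0$ then lie in every contact set through $x$. For $g:\overline\Omega\to[0,\infty]$, let $\check g(x)$ be the infimum of $\sum\lambda_ig(x_i)$ over all flat decompositions of $x$.

A *weight* is a bounded Borel function $\eta\ge0$ on $\overline\Omega$ such that $\eta\le\check\eta$ almost everywhere for the measure $\Delta u$. Examples are the constant $1$, and $(\ell-u)_+$ for any affine $\ell$.

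Finally, $u\in\mathcal C$ is a *supersolution* if

$$\int_\Omega(w-u)\,d\Delta u\le\int_\Omega(w-u)f_+\,dx \tag{3}$$

for every $w\in\mathcal C$ such that $w-u$ is nonnegative and compactly supported in $\Omega$. Minimizers of $J_f$ among convex functions are supersolutions, with or without boundary conditions or a lower obstacle.

### 1.2 Approach

The known regularity results concern the continuity of the gradient. Carlier and Lachand-Robert [5] proved $C^1$ regularity. Unpublished work of Caffarelli and Lions gives $C^{1,1}_{\rm loc}$ regularity for bounded data, and the manuscript [3] gives $C^{1,1-d/p}_{\rm loc}$ for data in $L^p$, $p>d$. McCann, Rankin and Zhang [12] extended the $C^{1,1}_{\rm loc}$ result to a class of principal-agent problems. Chen, Figalli and Zhang [8] study the planar monopolist's problem up to the boundary. To our knowledge, neither a $W^{2,p}$ theory for $L^p$ data nor a $C^{1,1}$ estimate up to the boundary for (1) was available. The usual methods do not apply, since cut-off functions destroy convexity and the equation $\Delta u=f$ may fail on open sets.

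Formally, our argument is as follows. The multiplier $f-\Delta u$ is nonnegative on functions which are convex on each contact set; this is the sweeping condition of [13], see also [6]. The function $(\Delta u)^{p-1}$ turns out to be one of these. Testing with it, as Brezis and Stampacchia [2] did for other variational inequalities, gives $\|\Delta u\|_p\le\|f_+\|_p$. To justify such a rough test function, we use convex envelopes as variations. Most of the remaining work concerns the contact sets which reach $\partial\Omega$.

The convexity of $(\Delta u)^{p-1}$ comes from a scalar form of the harmonic mean inequality for Hessians used by Alvarez, Lasry and Lions [1].

**Proposition 1** *Let $u\in\mathcal C$. Every flat decomposition of $x\in\Omega$ satisfies*

$$\frac1{\Lambda(x)}\ge\sum_i\frac{\lambda_i}{\Lambda(x_i)}. \tag{4}$$

*If $\eta$ is a weight and $1<p<\infty$, then $v:=\eta^p\Lambda^{p-1}$ satisfies $v\le\check v$ wherever $\eta\le\check\eta$.*

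*Proof.* Discard the indices with $\lambda_i=0$. Let $a_i\ge0$ satisfy $\sum\lambda_ia_i=1$, with $a_i=0$ if $\Lambda(x_i)=\infty$. For small $\xi$, convexity gives

$$u(x+\xi)-u(x)\le\sum\lambda_i\big(u(x_i+a_i\xi)-u(x_i)\big).$$

Averaging over spheres, we get $\Lambda(x)\le\sum\lambda_ia_i^2\Lambda(x_i)$. If some $\Lambda(x_i)$ vanishes, this gives $\Lambda(x)=0$. If all are infinite, (4) is trivial. Otherwise take $a_i$ proportional to $1/\Lambda(x_i)$.

For the second assertion we may assume that $\Lambda(x)>0$ and that all $v(x_i)$ are finite. Then $0<\Lambda(x_i)<\infty$ whenever $\eta(x_i)>0$. By Hölder's inequality and (4),

$$\eta(x)\le\sum\lambda_i\eta(x_i)\le\Big(\sum\lambda_iv(x_i)\Big)^{1/p}\Lambda(x)^{-(p-1)/p}.\qquad\square$$

## 2 A weighted estimate

**Theorem 1** *Let $u$ be a supersolution and $\eta$ a weight vanishing on $\partial\Omega$. Then $\Delta u$ is absolutely continuous on $\{\eta>0\}$, and*

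$$\|\eta\,\Delta u\|_p\le\|\eta f_+\|_p\qquad\text{for all }1\le p\le\infty. \tag{5}$$

One may take $\eta=(\ell-u)_+$, where $\ell$ is affine and $\ell\le u$ on $\partial\Omega$. The constant is optimal, since equality holds when $\Delta u=f$.

We first relate $\check g$ to convexification. For $0\le g\in C(\overline\Omega)$ and $\varepsilon>0$, Carathéodory's theorem gives, for $x\in\Omega$,

$$g_\varepsilon(x):=\frac{(u+\varepsilon g)^{**}(x)-u(x)}\varepsilon=\min\Big[\sum\lambda_ig(x_i)+\frac1\varepsilon\Big(\sum\lambda_iu(x_i)-u(x)\Big)\Big].$$

The minimum is over the compact set of all convex combinations of $d+1$ points of $\overline\Omega$ with barycenter $x$. For an increasing family of lower semicontinuous functions on a compact set, the limit of the minima is the minimum of the limit. Hence

$$0\le g_\varepsilon\le g,\qquad g_\varepsilon\uparrow\check g\quad\text{as }\varepsilon\downarrow0. \tag{6}$$

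For the same reason, if continuous functions $g_k\ge0$ increase to $g$, then $\check g_k\uparrow\check g$.

**Lemma 1** *Let $u\in\mathcal C$, $0\le F\in L^1(\Omega)$ and $\sigma:=F\,dx-\Delta u$. Let $K\subset\Omega$ be a Borel set, and let $X$ be either $\Omega$ or $\overline\Omega$. Assume that*

$$\int_K\check g\,d\sigma_-\le\int_\Omega g\,d\sigma_+\qquad\text{for all }0\le g\in C_c(X). \tag{7}$$

*Then, for every weight $\eta$ vanishing outside $X$, we have $\Delta^su(K\cap\{\eta>0\})=0$ and*

$$\|\eta\Lambda\|_{L^p(K)}\le\|\eta F\|_p\qquad\text{for all }1\le p\le\infty.$$

*Proof.* Note that $\sigma_+=(F-\Lambda)_+dx$ is finite, and that $\sigma_-=(\Lambda-F)_+dx+\Delta^su\le\Delta u$.

*Step 1.* Let $v:\overline\Omega\to[0,\infty]$ be a Borel function which vanishes outside $X$ and satisfies $v\le\check v$ almost everywhere for $\Delta u$. We claim that

$$\int_Kv\,d\sigma_-\le\int_\Omega v\,d\sigma_+. \tag{8}$$

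By the Vitali–Carathéodory theorem, there is a lower semicontinuous $g\ge v$ on $X$ with $\int g\,d\sigma_+$ arbitrarily close to $\int v\,d\sigma_+$. Extend $g$ by zero. It is the increasing limit of a sequence of nonnegative functions of $C_c(X)$, so it satisfies (7) by monotone convergence. Since $\check v\le\check g$, the claim follows.

*Step 2.* Let $v$ equal $\infty$ on $\{\eta^2\Lambda=\infty\}$ and $0$ elsewhere. By Proposition 1 with $p=2$, Step 1 applies. The right-hand side of (8) is zero, because $\Lambda$ is finite a.e. This proves the assertion on $\Delta^su$.

*Step 3.* For finite $p$, take $v=\eta^p\Lambda^{p-1}$, or $v=\eta$ if $p=1$. The convexity of $t\mapsto t^p$ and (8) give

$$\int_K\eta^p(\Lambda^p-F^p)_+\le p\int_Kv\,d\sigma_-\le p\int_\Omega v\,d\sigma_+\le\int_\Omega\eta^p(F^p-\Lambda^p)_+ .$$

Add the integral of $\eta^p\min(\Lambda,F)^p$, over $K$ on the left and over $\Omega$ on the right. This is the required inequality. The case $p=\infty$ follows by letting $p\to\infty$. □

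*Proof of Theorem 1.* Let $F=f_+$ and $0\le g\in C_c(\Omega)$. By (6), the function $w=(u+\varepsilon g)^{**}$ is admissible in (3). Therefore

$$\int g_\varepsilon\,d\sigma_-\le\int g_\varepsilon\,d\sigma_+\le\int g\,d\sigma_+.$$

Letting $\varepsilon\downarrow0$, we get (7) with $K=X=\Omega$, and Lemma 1 applies. □

## 3 Natural boundary conditions

Theorem 1 says nothing about a segment on which $u$ is affine and whose two ends lie on $\partial\Omega$. Such segments do occur in (2). They can be handled when the boundary values are free.

**Theorem 2** *Let $1\le p\le\infty$ and $f_+\in L^p(\Omega)$. Let $A\ge I$ be a symmetric matrix field and $b$ a vector field, with entries in $W^{1,p}(\Omega)\cap L^\infty(\Omega)$. Suppose that $u$ minimizes*

$$\int_\Omega\Big[\frac12A\nabla u\cdot\nabla u+b\cdot\nabla u+fu\Big]dx$$

*over $\{u\in\mathcal C\cap H^1(\Omega):u\ge\psi\}$, for some $\psi:\Omega\to[-\infty,\infty)$. Then $u\in W^{2,p}_{\rm loc}(\Omega)$.*

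*More precisely, let $K\subset\Omega$ be compact and $r:=\operatorname{dist}(K,\partial\Omega)$. Let $m$ exceed the maximal norm of a subgradient of $u$ on $K$. Then $\|\Delta u\|_{L^p(K)}\le\|F\|_p$, where*

$$F:=f_++f_1+\frac{(d+1)\kappa}r,\qquad f_1:=m|\operatorname{div}A|+|\operatorname{div}b|,\qquad\kappa:=m\|A\|_\infty+\|b\|_\infty .$$

For (2), normalize $\varrho\ge1$ and take $A=\varrho I$, $b=-\varrho x$, $f=\varrho$, $\psi=0$. For $p>d$, Morrey's embedding gives the Hölder exponent of [3].

*Proof.* We verify (7) with $X=\overline\Omega$.

*Step 1.* Fix $0\le g\in C(\overline\Omega)$ and let $w=(u+\varepsilon g)^{**}$. Choose finitely many distinct affine functions $\ell_i$, supporting $w$ at points $x_i\in K$, such that $\phi:=\max_i\ell_i\ge w-\varepsilon^2$ on $K$. For small $\varepsilon$ we have $|\nabla\phi|\le m$. The function $\zeta:=(\phi-u)_+$ satisfies

$$0\le\zeta\le\varepsilon g\ \text{ in }\Omega,\qquad\zeta\ge\varepsilon g_\varepsilon-\varepsilon^2\ \text{ on }K. \tag{9}$$

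The convex functions $u+\zeta$ tend uniformly to $u$ as $\varepsilon\to0$. Hence $\nabla\zeta\to0$ a.e. and locally boundedly.

We claim that

$$\int_{\partial\Omega}\zeta\,dS\le\frac{d+1}r\int_\Omega\zeta\,dx. \tag{10}$$

Let $Y_i:=\{y\in\partial\Omega:\ell_i(y)=\phi(y)>u(y)\}$. The convex set $\{\ell_i=\phi\}$ contains $x_i$, so it contains the cone with vertex $x_i$ and base $Y_i$. These cones therefore overlap in null sets only. The function $\ell_i-u$ is concave and nonnegative at $x_i$, so $\zeta(x_i+t(y-x_i))\ge t\zeta(y)$ for $y\in Y_i$ and $0\le t\le1$. In these coordinates $dx\ge r\,t^{d-1}dt\,dS(y)$. Integrating and summing over $i$ gives (10).

*Step 2.* For smooth convex $v$ we have $A:D^2v\ge\Delta v\ge0$. Mollifying $u$ and $\phi$ and integrating by parts, we deduce, for $\theta\ge0$,

$$\int(A\nabla u+b)\cdot\nabla\theta\le-\int\theta\,d\Delta u+\int\big(|\operatorname{div}A||\nabla u|+|\operatorname{div}b|\big)\theta, \tag{11}$$

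$$\int(A\nabla\phi+b)\cdot\nabla\theta\le\kappa\int_{\partial\Omega}\theta\,dS+\int f_1\theta. \tag{12}$$

In (11), $\theta$ is Lipschitz with compact support. In (12), it belongs to $H^1(\Omega)\cap L^\infty(\Omega)$.

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. On $\{\zeta>0\}$ we have $\nabla u=\nabla\phi-\nabla\zeta$. By (11), Step 1 and dominated convergence,

$$\int(A\nabla u+b)\cdot\nabla(\chi\zeta)\le-\int\chi\zeta\,d\Delta u+\int\chi f_1\zeta+o(\varepsilon).$$

With $\theta=(1-\chi)\zeta$, (12) and (10) give

$$\begin{aligned}\int(A\nabla u+b)\cdot\nabla\theta&=\int(A\nabla\phi+b)\cdot\nabla\theta-\int(1-\chi)A\nabla\zeta\cdot\nabla\zeta+\int\zeta\,A\nabla\zeta\cdot\nabla\chi\\&\le\frac{(d+1)\kappa}r\int\zeta+\int(1-\chi)f_1\zeta+o(\varepsilon).\end{aligned}$$

The functions $u+t\zeta$, $0\le t\le1$, are admissible, so $\int(A\nabla u+b)\cdot\nabla\zeta+f\zeta\ge0$. Combining these inequalities yields

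$$\int\chi\zeta\,d\Delta u\le\int F\zeta+o(\varepsilon).$$

With $\sigma=F\,dx-\Delta u$, it follows from (9) that

$$\int_K(g_\varepsilon-\varepsilon)\,d\sigma_-\le\int g\,d\sigma_++\int(1-\chi)Fg+o(1).$$

Let $\varepsilon\downarrow0$, and then $\chi\uparrow1$. We obtain (7), and Lemma 1 with $\eta=1$ concludes the proof. □

## 4 Estimates up to the boundary

**Theorem 3** *The solution $u$ of (1) belongs to $W^{2,1}(\Omega)$, and the following hold.*

*(a) For every bounded convex $\Omega$, every $1\le p<2$ and every $t>0$,*

$$\|\Delta u\|_p\le C(d,p)\|f_+\|_p,\qquad|\{\Delta u>t\}|\le C(d)\,t^{-2}\|f_+\|_2^2 .$$

*(b) If $\partial\Omega$ is $C^2$ with positive principal curvatures, then $\|\Delta u\|_p\le C(\Omega,p)\|f_+\|_p$ for all $1\le p<\infty$.*

*(c) If moreover $\partial\Omega$ is $C^{2,\alpha}$ for some $\alpha\in(0,1]$, then $\|\Delta u\|_\infty\le C(\Omega)\|f_+\|_\infty$.*

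*Remark.* The range in (a) is optimal. Let $\Omega$ be a polytope and $f\equiv1$. Then $u\not\equiv0$, so $u\le-c\,\delta$ for some $c>0$. Take two adjacent facets, and a vector $\tau$ tangent to the first and pointing out of the second. If $u$ were in $H^2(\Omega)$, the trace of $\partial_\tau u$ would vanish on the first facet and exceed a positive constant on the second. Almost every circular arc of small radius $r$ around the common edge would then carry $\int|\nabla\partial_\tau u|^2\ge c'/r$. This is not integrable in $r$, so $u\notin H^2(\Omega)$.

Until the last step of the proof, we work under the following assumption:

**(R)** $\partial\Omega$ is as in (b), and $u\not\equiv0$ is a Lipschitz supersolution vanishing on $\partial\Omega$.

Then $u<0$ in $\Omega$, and Theorem 1 with the weight $-u$ shows that $\Delta u=\Lambda\,dx$. Since $u$ is Lipschitz, $\Lambda\in L^1(\Omega)$.

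We now choose a better weight. Let $u$ be differentiable at $x\in\Omega$, with tangent plane $\ell$ and contact set $L$. If $L$ meets $\partial\Omega$ at $y$, then $\ell(y)=0=\max_{\overline\Omega}\ell$. Hence $y$ is the unique boundary point with outer normal $\nu=\nabla u(x)/|\nabla u(x)|$. In this case we set

$$\eta(x):=\min\{t\in(0,1]:x\in y+t(L-y)\}.$$

We set $\eta=1$ at all other points of $\Omega$, and $\eta=0$ on $\partial\Omega$.

For $t<1$, the set $\{0<\eta\le t\}$ consists of the differentiability points in the compact set of all $x=(1-t)y+tc$ with $y\in\partial\Omega$, $c\in\overline\Omega$ and $u(x)=tu(c)$. So $\eta$ is Borel. If $L$ misses $\partial\Omega$, then $\eta=1$ on $L$. Otherwise the gauge of $L$ centered at $y$ is convex, is at most $\eta$ on $L$, and equals $\eta$ at $x$. Thus $\eta$ is a weight, and Theorem 1 gives

$$\|\eta\Lambda\|_p\le\|f_+\|_p,\qquad1\le p\le\infty. \tag{13}$$

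It remains to treat the points where $\eta$ is small. For $\rho\in\{1,\frac12,\frac14,\dots\}$ define

$$E_\rho:=\{\rho/4<\eta\le\rho/2\},\qquad T_\rho(x):=y+\frac{x-y}\rho\quad(x\in E_\rho).$$

The points $x$ and $z=T_\rho(x)$ lie in an open segment on which $u$ is affine, so they have the same subdifferential. Hence $z\in E_1$ and $\nabla u(z)=\nabla u(x)$. In particular $z$ determines $y$, and $T_\rho$ is injective.

Let $m:=|\nabla u(z)|$, and let $\mathrm{II}$ be the second fundamental form at $y$. Let $Q$ be the quadratic form which equals $m\,\mathrm{II}$ on $\nu^\perp$ and has $z-y$ in its kernel.

The next lemma compares $x$ with $z$. Volume estimates like the first one appear, for general convex functions, in [4].

**Lemma 2** *Assume (R). For every Borel function $G\ge0$,*

$$\int_{E_\rho}G\circ T_\rho\le2^{d-1}\rho\int_{E_1}G,\qquad\int_{E_\rho}(G\circ T_\rho)\,\Lambda\le2^{d-2}\rho\int_{E_1}G\,\Lambda. \tag{14}$$

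*For a.e. $x\in E_\rho$, with $z=T_\rho(x)$,*

$$\Lambda(x)\le\frac{\Lambda(z)}\rho,\qquad D^2u(x)\le2Q,\qquad D^2u(x)\le(1-\rho)Q+\rho\,D^2u(z). \tag{15}$$

*Proof.* The first inequality in (15) is (4) for $x=(1-\rho)y+\rho z$.

*Step 1.* By Alexandrov's theorem [14, Chap. 13], at a.e. $x$ the function $u$ has a second order expansion and $\nabla u$ has a first order expansion, both with the matrix $H=D^2u(x)$. Let $x\in E_\rho$ be such a point. Since $H\ge0$ and $u$ is affine along the segment, $H(x-y)=0$.

Let $w:=u-\ell$ and $\eta=\eta(x)$. Given $\tau\perp\nu$, take $y_s\in\partial\Omega$ with $y_s=y+s\tau+o(s)$. Then $w(y_s)=\frac{s^2}2Q(\tau)+o(s^2)$. We have $x=(1-\eta)y+\eta c$ with $w(c)=0$, so convexity gives

$$w\big(x+(1-\eta)(y_s-y)\big)\le(1-\eta)\,w(y_s).$$

Thus $(1-\eta)H\le Q$ on $\nu^\perp$. Both forms have $x-y$ in their kernel, so the inequality holds on $\mathbb R^d$. In particular $H\le2Q$.

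*Step 2.* Let $h$ be the support function of $\Omega$. It is $C^2$ away from the origin, and $y=\nabla h(\nabla u(x))$. The matrix $R:=D^2h(\nabla u(x))$ vanishes on $\nu$ and equals $(m\,\mathrm{II})^{-1}$ on $\nu^\perp$ [15, Sect. 2.5]. By Step 1, the eigenvalues of $R^{1/2}HR^{1/2}$, and hence those of $H^{1/2}RH^{1/2}$, are at most $(1-\rho/2)^{-1}$.

The map $T_\rho$ is differentiable at $x$ relative to $E_\rho$. We compare its derivative with a symmetric matrix:

$$DT_\rho=\frac1\rho\big(I-(1-\rho)RH\big),\qquad B:=\frac1\rho\big(I-(1-\rho)H^{1/2}RH^{1/2}\big).$$

They have the same determinant $J$, and $H^{1/2}DT_\rho=BH^{1/2}$. Moreover $B\ge\frac12I$ and $B(x-y)=(x-y)/\rho$. If $\mu$ is the largest eigenvalue of $B$ on $(x-y)^\perp$, it follows that

$$\frac12\le\mu\le2^{d-2}\rho J. \tag{16}$$

The area formula [10, 3.1.8 and 3.2.5] and the injectivity of $T_\rho$ give $\int_{E_\rho}(G\circ T_\rho)J\le\int_{E_1}G$. Together with (16), this proves the first inequality in (14).

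*Step 3.* In particular, preimages of null sets under $T_\rho$ are null. We may therefore assume that Alexandrov's theorem applies at $z$, and that $x$ is a density point of $E_\rho$. Differentiating $\nabla u\circ T_\rho=\nabla u$ gives

$$D^2u(z)=H\,(DT_\rho)^{-1}=H^{1/2}B^{-1}H^{1/2}\ge H/\mu.$$

So $\Lambda(x)\le2^{d-2}\rho J\Lambda(z)$, and the second inequality in (14) follows.

Finally, convexity gives

$$w(x+y_s-y)\le(1-\rho)\,w(y_s)+\rho\,w(z+y_s-y).$$

This yields the last inequality in (15) on $\nu^\perp$. It holds on $\mathbb R^d$ because all three forms have $x-y$ in their kernel. □

The form $Q$ is large when the segment is almost tangent to $\partial\Omega$. In that case $u$ must bend strongly between the segment and the boundary, as we now show.

Fix a small $\delta_0>0$. On $\{\delta<\delta_0\}$ we use the normal coordinates $y'+tn$, where $y'\in\partial\Omega$ and $n=\nabla\delta$ is the inner normal. There we set

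$$N:=D^2u\,n\cdot n\le\Lambda,\qquad\mathcal Ag(y'+tn):=\int_0^1g(y'+stn)\,2s\,ds,$$

and we set $\mathcal Ag=0$ elsewhere. The Jacobian of the normal coordinates decreases with $t$, so

$$\int_\Omega\mathcal Ag\le2\int_\Omega g\qquad(g\ge0). \tag{17}$$

**Lemma 3** *Assume (R). For $z\in E_1$ we have $Q(\nu)\le Cm\,\delta(z)^{-2}$. For a.e. $z\in E_1$ with $\delta(z)<\delta_0$,*

$$|z-y|^2+\nu\cdot(y-z)\le C\delta(z),\qquad Q(\nu)\le\big(1+\omega(\delta(z))\big)\,\mathcal AN(z). \tag{18}$$

*Here $\delta_0$, $C$ and the function $\omega\le1$ depend only on $\Omega$. If $\partial\Omega$ is $C^{2,\alpha}$, then $\omega(t)\le Ct^{\alpha/2}$.*

*Proof.* Write $\delta=\delta(z)$ and $z-y=a-a_0\nu$, with $a\perp\nu$. Then $a_0\ge\delta$, and

$$Q(\nu)=\frac{m\,\mathrm{II}(a)}{a_0^2}\le\frac{m\,\mathrm{II}(a)}{\delta^2}. \tag{19}$$

This proves the first assertion.

Now let $\delta<\delta_0$, and write $z=y'+\delta n$. The point $z$ is the midpoint of $y$ and $2z-y\in\overline\Omega$, so uniform convexity gives $|z-y|^2\le C\delta$. Hence $|y'-y|^2\le C\delta$, and $a_0\le\nu\cdot(y-y')+\delta\le C\delta$.

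Near $y$, the boundary is the graph over the tangent plane of a $C^2$ function with Hessian $\mathrm{II}$ at the origin. Let $a'$ be the tangential component of $y'-y$. The tangential component of $n$ is $O(|a'|)$, so $|a-a'|\le C\delta|a'|$. For $w=u-\ell$ we obtain

$$m\,\mathrm{II}(a)\le(1+\omega(\delta))\,2m\,\nu\cdot(y-y')=(1+\omega(\delta))\,2w(y'),$$

with $\omega$ as stated if $\delta_0$ is small enough.

Since $u\in W^{2,1}(\Omega)$, its restriction to almost every normal segment is in $W^{2,1}$, with second derivative $N$. As $w$ and $\nabla w$ vanish at $z$, Taylor's formula gives

$$2w(y')=2\int_0^\delta t\,N(y'+tn)\,dt=\delta^2\mathcal AN(z).$$

With (19), this proves (18). □

*Proof of Theorem 3.* Steps 1–3 prove the estimates under (R).

*Step 1: estimate (a).* By (13), $\int_{\{\eta>1/4\}}\Lambda^p\le4^p\|f_+\|_p^p$. By Lemma 2,

$$\int_{E_\rho}\Lambda^p\le\rho^{1-p}\int_{E_\rho}(\Lambda^{p-1}\circ T_\rho)\,\Lambda\le2^{d-2}\rho^{2-p}\int_{E_1}\Lambda^p.$$

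For $p<2$ the sum over $\rho$ converges. Similarly,

$$t\,|\{\Lambda>t,\ \eta\le\tfrac12\}|\le2^{d-2}\int_{E_1}\Lambda\sum_{\rho<\Lambda/t}\rho\le\frac{2^{d-1}}t\int_{E_1}\Lambda^2 .$$

Together with Chebyshev's inequality on $\{\eta>\frac12\}$, this gives the weak estimate. None of these constants depends on $\Omega$.

*Step 2: estimate (b).* We have $\operatorname{tr}Q=m\operatorname{tr}\mathrm{II}+Q(\nu)$. So (15) and Lemma 3 give, for a.e. $x\in E_\rho$,

$$\Lambda(x)\le C|\nabla u(z)|+4\,\mathcal AN(z),\qquad z=T_\rho(x). \tag{20}$$

Let $\Phi(t)=t^p$ for $t\le t_0$, continued affinely as a $C^1$ function. Then $\Phi$ is convex, $\Phi(\lambda t)\le\lambda^p\Phi(t)$ for $\lambda\ge1$, and $\Phi(\Lambda)\in L^1(\Omega)$. By (20) and Jensen's inequality,

$$\Phi(\Lambda(x))\le C\big(|\nabla u|^p+\mathcal A[\Phi(\Lambda)]\big)(z).$$

Fix a dyadic $\rho_0$. Use (14) and (17) on the sets $E_\rho$ with $\rho\le\rho_0$, and (13) elsewhere. With $C=C(\Omega,p)$, this gives

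$$\int\Phi(\Lambda)\le C\rho_0\Big(\|\nabla u\|_p^p+\int\Phi(\Lambda)\Big)+\Big(\frac2{\rho_0}\Big)^p\|f_+\|_p^p .$$

If $C\rho_0\le\frac12$, we can absorb the integral and let $t_0\to\infty$:

$$\|\Lambda\|_p^p\le2C\rho_0\|\nabla u\|_p^p+2(2/\rho_0)^p\|f_+\|_p^p .$$

The right-hand side is finite when $f_+\in L^p$. Since $\int_\Omega\nabla u=0$, Poincaré's inequality gives $\|\nabla u\|_p\le C\|\Lambda\|_p$. Taking $\rho_0$ smaller proves (b).

*Step 3: estimate (c).* Normalize $\|f_+\|_\infty=1$. Then $\eta\Lambda\le1$ a.e. by (13), and $|\nabla u|\le C(\Omega)$ by (b) with $p=d+1$. Let $\gamma:=\alpha/2$. We shall choose first $\delta_1\le\delta_0$ and then $M\ge4$, both depending only on $\Omega$. Define

$$\Theta:=\Big(N-M\big(2-(\delta/\delta_1)^\gamma\big)\Big)_+\quad\text{on }\{\delta<\delta_1\},$$

and $\Theta:=0$ elsewhere. We show that $\Theta=0$ a.e.

Up to a null set, a point $x$ with $\Theta(x)>0$ satisfies $\Lambda(x)\ge N(x)>M$. It therefore lies in some $E_\rho$ with $\rho<4/M$. Let $z=T_\rho(x)$. If $\delta(z)\ge\delta_1$, then (15) and Lemma 3 give $\Lambda(x)\le C\delta_1^{-2}$. For large $M$ this is impossible, so $\delta(z)<\delta_1$.

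Since $\Lambda(z)\le4<N(x)$, the last inequality in (15) implies $N(x)\le Q(n(x))$. By (18), $|n(x)+\nu|\le C|x-y|\le C\delta(z)^{1/2}$, and so

$$Q(n(x))^{1/2}\le Q(\nu)^{1/2}+C\delta(z)^{1/2}.$$

Squaring and using (18) again, we find $C_1=C_1(\Omega)$, independent of $\delta_1$ and $M$, such that

$$N(x)\le\big(1+C_1\delta(z)^\gamma\big)\,\mathcal AN(z)+C_1\delta(z)^\gamma. \tag{21}$$

Put $t:=(\delta(z)/\delta_1)^\gamma<1$. As $\gamma\le\frac12$,

$$\mathcal AN(z)\le\mathcal A\Theta(z)+M\Big(2-\frac{2t}{2+\gamma}\Big)\le\mathcal A\Theta(z)+M\Big(2-\frac{4t}5\Big).$$

Choose $\delta_1$ with $C_1\delta_1^\gamma\le\frac1{10}$. Then (21) gives

$$N(x)\le2\,\mathcal A\Theta(z)+M(2-t/2).$$

On the other hand, $\delta(x)\le\nu\cdot(y-x)\le C\rho\,\delta(z)$ by (18). Hence $(\delta(x)/\delta_1)^\gamma\le t/2$ for large $M$, and therefore $\Theta(x)\le2\,\mathcal A\Theta(z)$. By (14) and (17),

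$$\int\Theta\le\sum_{\rho<4/M}2^d\rho\int\mathcal A\Theta\le\frac{2^{d+4}}M\int\Theta .$$

The integral is finite, so it vanishes when $M>2^{d+4}$.

Thus $N\le2M$ on $\{\delta<\delta_1\}$. By Lemma 3, $Q(\nu)\le C(\Omega)$ a.e. on $E_1$. By (15), $\Lambda\le C(\Omega)$ a.e. on $\{\eta\le\frac12\}$. Elsewhere $\Lambda\le2$, which proves (c).

*Step 4: removal of (R).* Let $u$ now be the solution of (1). It is subharmonic and in $H_0^1(\Omega)$, so $u\le0$. Define

$$\mathcal C_k(\Omega):=\{v\in\mathcal C:-k\delta\le v\le0\}.$$

These functions are $k$-Lipschitz, since $0\ge v(x)+|\nabla v(x)|\delta(x)$. The minimizer $u_k$ of $J_f$ over $\mathcal C_k(\Omega)$ is a supersolution.

The function $\max(u,-k\delta)$ belongs to $\mathcal C_k(\Omega)$. Where it differs from $u$, its gradient is bounded by $|u|/\delta$, which is in $L^2$ by Hardy's inequality. It therefore tends to $u$ in $H^1$. Hence $J_f(u_k)\to J_f(u)$, and $u_k\to u$ in $H^1$. If $\partial\Omega$ is as in (b), each $u_k$ is zero or satisfies (R). Then (b) and (c) pass to the limit by weak compactness; the case $p=1$ is contained in (a).

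For a general $\Omega$, take smooth domains $\Omega_j\supset\Omega$ with positive curvatures, at Hausdorff distance $\varepsilon_j\to0$ from $\Omega$. Extend $f$ by zero, and let $u_{k,j}$ minimize $J_f$ over $\mathcal C_k(\Omega_j)$.

Given $v\in\mathcal C_k(\Omega)$, let $v_j$ be the convex envelope on $\Omega_j$ of its extension by zero. Then $v_j\in\mathcal C_k(\Omega_j)$. Comparison with a $k$-Lipschitz convex extension of $v$ shows that $v-k\varepsilon_j\le v_j\le v$ on $\Omega$. For equi-Lipschitz convex functions, uniform convergence implies convergence of the energies. It follows that every cluster point of $(u_{k,j})_j$ minimizes $J_f$ over $\mathcal C_k(\Omega)$, so $u_{k,j}\to u_k$.

By Step 1, the functions $\Delta u_{k,j}$ are bounded in $L^{3/2}(\Omega)$ and satisfy (a) with uniform constants. Both estimates in (a) are preserved by weak limits. For the second one, this is because it is equivalent, up to the constant, to $\int_E\Delta u\le C|E|^{1/2}\|f_+\|_2$ for all measurable $E$. Letting $j\to\infty$ and then $k\to\infty$ proves (a). □

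*Remark.* Theorems 1 and 3 remain true for minimizers of $\int j(\nabla u)+fu$, with the same constants, if $j\in C^2(\mathbb R^d)$ has a bounded Hessian with $D^2j\ge I$. Indeed, mollification gives $\operatorname{div}\nabla j(\nabla u)\ge\Delta u$ for convex $u$, so the minimizers satisfy (3). Step 4 uses only the continuity and uniform convexity of the functional.

## 5 Loss of regularity under convexification

The convex envelope preserves $C^{1,\alpha}$ regularity under suitable conditions at infinity or at the boundary [11], [9]. On the Sobolev scale it behaves quite differently from the projection.

**Theorem 4** *For every $1\le p<\infty$, there is a compactly supported $u_0\in W^{2,p}(\Omega)\cap C^1(\Omega)$ such that $u_0^{**}\notin W^{2,1}_{\rm loc}(\Omega)$.*

*Proof.* After a translation and a dilation, $[-1,1]^d\subset\Omega$. Fix $\gamma\in(1-1/p,1)$. Let $\phi$ be a convex function on $\mathbb R$ whose derivative is a $\gamma$-Hölder Cantor function on $[0,1]$, extended by constants. Let $\vartheta$ be a smooth, even, compactly supported probability density, and set

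$$\Psi(s,t):=\int\phi(s+tr)\,\vartheta(r)\,dr.$$

Then $\Psi\in C^1(\mathbb R^2)$, and $|D^2\Psi|\le C|t|^{\gamma-1}$ for $t\ne0$. By Jensen's inequality, $\Psi(s,t)\ge\phi(s)=\Psi(s,0)$.

Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]^d$. Define

$$u_0(x):=\chi(x)\big[\Psi(x_1,x_2^2-1)-c\big],$$

where $c$ is so large that the bracket is negative on $\Omega$. Since $(1-\gamma)p<1$, we have $u_0\in W^{2,p}(\Omega)$.

Now $u_0\ge\phi(x_1)-c$ on $\Omega$, with equality on the two faces $x_2=\pm1$ of the cube. Hence $u_0^{**}=\phi(x_1)-c$ on the whole cube, where its Hessian is a nonzero singular measure. □

For $p\ge2$, Theorem 3 applies to this function with $f=\Delta u_0$. If $\Omega$ is a ball, the projection of $u_0$ is therefore in $W^{2,p}(\Omega)$, while its convex envelope is not even in $W^{2,1}_{\rm loc}(\Omega)$.

## References

1. O. Alvarez, J.-M. Lasry, P.-L. Lions, Convex viscosity solutions and state constraints. J. Math. Pures Appl. **76**, 265–288 (1997)
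2. H. Brezis, G. Stampacchia, Sur la régularité de la solution d'inéquations elliptiques. Bull. Soc. Math. France **96**, 153–180 (1968)
3. L. Caffarelli, G. Carlier, P.-L. Lions, $C^{1,\alpha}$ regularity for variational problems with a convexity constraint and related issues. Unpublished manuscript
4. L. Caravenna, S. Daneri, The disintegration of the Lebesgue measure on the faces of a convex function. J. Funct. Anal. **258**, 3604–3661 (2010)
5. G. Carlier, T. Lachand-Robert, Regularity of solutions for some variational problems subject to a convexity constraint. Comm. Pure Appl. Math. **54**, 583–594 (2001)
6. G. Carlier, T. Lachand-Robert, Representation of the polar cone of convex functions and applications. J. Convex Anal. **15**, 535–546 (2008)
7. G. Carlier, T. Lachand-Robert, B. Maury, A numerical approach to variational problems subject to convexity constraint. Numer. Math. **88**, 299–318 (2001)
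8. S. Chen, A. Figalli, Y. R.-Y. Zhang, Global regularity and free boundary geometry in the planar Choné–Rochet model. arXiv:2603.21196 (2026)
9. G. De Philippis, A. Figalli, Optimal regularity of the convex envelope. Trans. Amer. Math. Soc. **367**, 4407–4422 (2015)
10. H. Federer, Geometric Measure Theory. New York: Springer 1969
11. B. Kirchheim, J. Kristensen, Differentiability of convex envelopes. C. R. Acad. Sci. Paris Sér. I **333**, 725–728 (2001)
12. R. J. McCann, C. Rankin, K. S. Zhang, $C^{1,1}$ regularity for principal-agent problems. arXiv:2303.04937 (2023)
13. J.-C. Rochet, P. Choné, Ironing, sweeping, and multidimensional screening. Econometrica **66**, 783–826 (1998)
14. R. T. Rockafellar, R. J.-B. Wets, Variational Analysis. Berlin: Springer 1998
15. R. Schneider, Convex Bodies: The Brunn–Minkowski Theory, 2nd ed. Cambridge: Cambridge University Press 2014
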